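\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}
\newenvironment{again}[1]{\begin{trivlist}\item[\hskip\labelsep\textbf{Theorem~\ref{#1}.}]\itshape}{\end{trivlist}}
\newcommand{\cgst}{\textsc{congest}}

\newcommand{\ThmVC}{Finding a minimum vertex cover takes $\Omega(n^2/\log^2 n)$ rounds, and so does deciding whether a vertex cover of a given size exists. The same holds for maximum independent set.}
\newcommand{\ThmCol}{Coloring a network with the minimum number of colors takes $\Omega(n^2/\log^2 n)$ rounds, and so does deciding $c$-colorability, for every constant $c\ge 3$.}
\newcommand{\ThmDiam}{On networks with $\Theta(n\log n)$ edges, computing the diameter takes $\Omega(n/\log^2 n)$ rounds.}
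\newcommand{\ThmApx}{Fix constants $0<\varepsilon<1/2$ and $\beta\ge0$. On networks with $\Theta(n\log n)$ edges, computing an estimate $\hat D$ of the diameter $D$ with $D\le\hat D\le(3/2-\varepsilon)D+\beta$ takes $\Omega(n/\log^3 n)$ rounds.}
\newcommand{\ThmRad}{On networks with $\Theta(n\log n)$ edges, computing the radius takes $\Omega(n/\log n)$ rounds.}

\title{Small Cuts from a Bare Matching:\\ Short Proofs of CONGEST Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abboud, Censor-Hillel, Khoury and Paz proved that exact minimum vertex cover needs $\Omega(n^2/\log^2 n)$ rounds in the \cgst{} model. This paper gives a shorter proof, which also holds for randomized algorithms with success probability $2/3$. As in their proof, the one external ingredient is the communication lower bound for set-disjointness.

The binary encoding and the $4$-cycles of their reduction are replaced by a bare matching. The matching only tests whether one set is contained in another, but for sets of equal size this is a test of equality. Both directions of the reduction then follow from a single equivalence of a few lines.

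The same equivalence, together with four odd cycles, gives their $\Omega(n^2/\log^2 n)$ bound for $3$-coloring. For networks with $\Theta(n\log n)$ edges, one graph built around the matching gives their bounds for both exact and $(3/2-\varepsilon)$-approximate diameter, and another improves their bound for the radius from $\Omega(n/\log^2 n)$ to $\Omega(n/\log n)$.
\end{abstract}

\section{Introduction}

This paper is about why some graph problems are slow to solve in a network with narrow links. In the \cgst{} model~\cite{Peleg}, the input graph is also the communication network, and each edge carries $O(\log n)$ bits per round. Gathering the whole graph at one node solves any graph problem in $O(n^2)$ rounds. Abboud, Censor-Hillel, Khoury and Paz~\cite{ACKP}, in a paper that combines~\cite{ACK} and~\cite{CKP}, showed that for minimum vertex cover little more can be done.

Such a bound is proved by splitting a graph between two players. Alice writes a $K$-bit string into her side, Bob writes one into his, and the answer to the graph problem reveals whether the strings have a $1$ in a common position. Finding this out costs $\Omega(K)$ bits, so if the cut between the sides is $C$, it costs $\Omega(K/(|C|\log n))$ rounds. To reach $K=\Theta(n^2)$, the players must store their bits in pairs of nodes. The difficulty is to make them refer to the \emph{same} pair while using only $O(\log n)$ cut edges.

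In~\cite{ACKP} this is done with the \emph{bit-gadget}. Each player spells out an index in binary, using a true node and a false node for each bit, and a $4$-cycle through these nodes makes the two copies of the bit agree. The analysis first bounds how many nodes a cover takes from each clique and cycle. It then shows that a tight cover aligns the indices. Finally, it builds a cover for intersecting inputs and checks it against each type of edge.

Our observation is that the players need not agree on any bits. Label the indices by distinct sets $S_1,S_2,\dots$ of equal size, and use one cut edge for each element $h$ of the ground set. Alice's choice of $i$ rules out her end of the edge when $h\in S_i$, and Bob's choice of $j$ rules out his end when $h\notin S_j$. Every edge keeps a free end exactly when $S_i\subseteq S_j$, that is, when $i=j$. Different cut edges do not interact, so nothing else has to be checked.

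\subsection{Contributions}

All five theorems below are for the \cgst{} model. They hold for randomized algorithms that succeed with probability at least $2/3$, and on unweighted networks of constant diameter.

\subsubsection{Near-Quadratic Lower Bounds}

Our main contribution is a short proof of the following theorem of~\cite{ACKP,CKP}.

\begin{theorem}\label{thm:vc}\ThmVC\end{theorem}

The proof rests on one lemma about choosing an independent set with one node in each part of a partition (Lemma~\ref{lem:select}). Cliques turn this into a statement about vertex covers, and odd cycles turn it into a statement about colorings.

\begin{theorem}\label{thm:col}\ThmCol\end{theorem}

The proof of this theorem in~\cite{ACKP} adds two layers of auxiliary nodes and six groups of connecting edges, and aligns the indices a second time. Here the lemma is reused as it stands.

\subsubsection{Distance Computation}

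The matching also gives the three distance bounds of~\cite{ACKP,ACK}. The first two come from one graph and one lemma, with different values of a length parameter.

\begin{theorem}\label{thm:diam}\ThmDiam\end{theorem}
\begin{theorem}\label{thm:apx}\ThmApx\end{theorem}

The third gains a factor of $\log n$ over~\cite{ACKP}. On networks of constant diameter it matches the $O(n/\log n)$ rounds that suffice for unweighted all-pairs shortest paths~\cite{Hua}.

\begin{theorem}\label{thm:rad}\ThmRad\end{theorem}

We do not revisit the results of~\cite{ACKP} on weighted problems, streaming, approximate coloring, or a growing number of colors.

\paragraph{Roadmap.} Section~\ref{sec:prelim} recalls the standard simulation argument, and Section~\ref{sec:bridge} defines the matching and its labels. The proof of Theorem~\ref{thm:vc} is complete at the end of Section~\ref{sec:vc}. Section~\ref{sec:col} treats coloring and Section~\ref{sec:sparse} treats distances.

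\subsection{Additional Related Work}

\noindent\textbf{Vertex Cover and Coloring:}
The closest proof to ours is that of~\cite{ACKP,CKP}. From it we keep the four rows of nodes, the storage of the inputs as missing edges between rows, and the use of cliques or of a distinguished color to select a node in each row. If $S_i$ encodes the binary expansion of $i$ followed by its complement, then our vertex cover graph is theirs with two edges deleted from every $4$-cycle. What is new is that those edges and that encoding can be dropped, and the shorter analysis that results.

Later work extends the bit-gadget to other problems~\cite{Bachrach}, enlarges it with error-correcting codes to handle approximation~\cite{Bachrach,EGK}, and lengthens its cycles to bound message complexity~\cite{DPPPR}. Earlier, G\"o\"os and Suomela~\cite{GS} joined two $3$-coloring instances by logarithmically many wires in a lower bound for locally checkable proofs. Exactness matters in Theorem~\ref{thm:vc}: a $(1+\varepsilon)$-approximate vertex cover can be found in $O(n\log n/\varepsilon)$ rounds~\cite{CH26}.

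\medskip\noindent\textbf{Distance Computation:}
Graphs in which short paths witness intersections of sets come from sequential hardness results~\cite{RV}. Bringmann and Krinninger~\cite{BK} used this view to streamline the diameter bound of~\cite{ACK}, and obtained finer gaps than we do. Both proofs use hub nodes and add separate tails. Ours has no added hubs, and its tails are the paths that the input leaves unattached. For the radius, Ancona et al.~\cite{Ancona} give a reduction with one input bit per label, as in~\cite{ACKP}. We store $\Theta(\log n)$ bits per label.

\medskip\noindent\textbf{Classical Ingredients:}
Sets of equal size are the standard example of an antichain~\cite{Sperner}. They were used to cover the relation $i\ne j$ by few rectangles in~\cite{dCGP}, and as labels across a cut in lower bounds for subgraph detection~\cite{FGO}. Choosing one node from each part goes back to Karp's reduction to the clique problem~\cite{Karp}. The property of odd cycles that we use is familiar from list coloring~\cite{ERT}.

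\section{Preliminaries}\label{sec:prelim}

\subsection{Computational Model and Graph Parameters}

The network is a connected undirected graph whose nodes have distinct identifiers in $[n]=\{1,\dots,n\}$. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction. Nodes may know $n$ and the identifiers of their neighbors, and may share random bits. When a value is computed, every node outputs it. When a set or a coloring is computed, every node outputs its own membership or color. Running times are worst-case, and logarithms are to base $2$.

A \emph{vertex cover} is a set of nodes that meets every edge; equivalently, it is the complement of an independent set. A \emph{$c$-coloring} assigns colors from $\{0,\dots,c-1\}$ so that neighbors differ. The \emph{eccentricity} of a node is its largest distance to another node. The \emph{diameter} and the \emph{radius} are the largest and the smallest eccentricity.

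\subsection{Communication Complexity}

Strings $x,y\in\{0,1\}^K$ \emph{intersect} if $x[i]=y[i]=1$ for some $i$, and are \emph{disjoint} otherwise. The following is the only result that our proofs cite.

\begin{fact}[\cite{KS,Razborov}]
Suppose Alice holds $x\in\{0,1\}^K$ and Bob holds $y\in\{0,1\}^K$. A protocol with shared randomness that decides whether $x$ and $y$ intersect, correctly with probability at least $2/3$ on every input, communicates $\Omega(K)$ bits in the worst case.
\end{fact}

\subsection{Lower Bound Graphs}

We use the usual framework (see~\cite{FHW,ACKP}), worded so that it also covers search problems.

\begin{definition}
A \emph{family of lower bound graphs} consists of connected graphs $G_{x,y}$, for $x,y\in\{0,1\}^K$, on a common set $V_A\mathbin{\dot\cup}V_B$ of $n$ nodes. The edges within $V_A$ depend only on $x$, those within $V_B$ depend only on $y$, and the set $C$ of edges between the sides is fixed.

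An algorithm \emph{decides} the family if Alice and Bob, given its outputs on $V_A$ and on $V_B$ respectively, can exchange $O(|C|\log n)$ bits and then tell whether $x$ and $y$ intersect, with overall success probability at least $2/3$.
\end{definition}

\begin{lemma}\label{lem:sim}
If a $T$-round algorithm decides a family of lower bound graphs, then $T+1=\Omega(K/(|C|\log n))$.
\end{lemma}
\begin{proof}
Alice runs the nodes of $V_A$, Bob runs those of $V_B$, and they forward to each other the messages that cross $C$. Including the final exchange, they use $O((T+1)|C|\log n)$ bits. By the Fact, this is $\Omega(K)$.
\end{proof}

\noindent\textbf{Remark:} Each construction below has a size parameter $k$, and consecutive sizes differ by at most a constant factor. To reach the values of $n$ in between, give Alice copies of the node $a^1$ (or $a_1^1$) with the same neighbors as that node. For vertex cover, join the copies to it and to one another, which preserves the independence number. Elsewhere leave them non-adjacent, which preserves the chromatic number and all eccentricities. The cut is unchanged, and in Section~\ref{sec:sparse} each copy adds $\Theta(\log n)$ edges.

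\section{The Bridge Construction}\label{sec:bridge}

Given $k\ge3$, let $r=\lceil\log k\rceil+1$ and $m=2r$. Since $\binom{2r}{r}\ge2^r\ge2k$, we can fix distinct $r$-element sets $S_1,\dots,S_k\subseteq[m]$.

A \emph{bridge} has two \emph{rows} of nodes, $A=\{a^1,\dots,a^k\}$ and $B=\{b^1,\dots,b^k\}$, and a matching of $m$ edges $(u^h,v^h)$, $h\in[m]$, on further nodes. We call these edges \emph{links} and their ends \emph{ports}. The remaining edges are
\[
(a^i,u^h)\ \text{ for } h\in S_i,\qquad\qquad (b^j,v^h)\ \text{ for } h\notin S_j .
\]
Alice owns $A$ and the ports $u^h$, and Bob owns the rest, so the cut consists of the links. We say that $a^i$ and $b^j$ \emph{share} link $h$ if $a^i$ is adjacent to $u^h$ and $b^j$ is adjacent to $v^h$.

\begin{claim}\label{clm:share}
The nodes $a^i$ and $b^j$ share no link if and only if $i=j$.
\end{claim}
\begin{proof}
They share no link exactly when $S_i\subseteq S_j$, and the two sets have the same size.
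\end{proof}

\section{Near-Quadratic Lower Bounds}

\subsection{Minimum Vertex Cover}\label{sec:vc}

\begin{again}{thm:vc}\ThmVC\end{again}

\noindent\textbf{The fixed graph:}
Take two disjoint bridges, distinguished by the subscripts $1$ and $2$. Their nodes are partitioned into $2m+4$ \emph{parts}: the four rows and the $2m$ links.

\medskip\noindent\textbf{The edges that depend on $x$ and $y$:}
Index the strings by $[k]\times[k]$. Add $(a_1^i,a_2^j)$ when $x[i,j]=0$, and add $(b_1^i,b_2^j)$ when $y[i,j]=0$. Call the result $H_{x,y}$ (Figure~\ref{fig:H}). To keep the two bridges joined we fix $x[1,1]=y[1,1]=0$, which leaves $K=k^2-1$ free positions.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=8mm},font=\small]
\node[v] (a1) at (0,1.8) {$a_1^i$};   \node[v] (u1) at (2.8,1.8) {$u_1^h$};
\node[v] (v1) at (4.8,1.8) {$v_1^h$}; \node[v] (b1) at (7.6,1.8) {$b_1^{i'}$};
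\node[v] (a2) at (0,0) {$a_2^j$};     \node[v] (u2) at (2.8,0) {$u_2^h$};
\node[v] (v2) at (4.8,0) {$v_2^h$};   \node[v] (b2) at (7.6,0) {$b_2^{j'}$};
\draw (a1)--node[above]{$h\in S_i$}(u1); \draw (v1)--node[above]{$h\notin S_{i'}$}(b1);
\draw (a2)--node[below]{$h\in S_j$}(u2); \draw (v2)--node[below]{$h\notin S_{j'}$}(b2);
\draw[very thick] (u1)--(v1) (u2)--(v2);
\draw (a1)--node[left]{$x[i,j]=0$}(a2); \draw (b1)--node[right]{$y[i',j']=0$}(b2);
\draw[dotted] (3.8,-0.7)--(3.8,2.5);
\end{tikzpicture}
\caption{All the edge types of $H_{x,y}$, with the conditions under which they are present. Alice's side is on the left.}
\label{fig:H}
\end{figure}

A \emph{selection} is an independent set that has exactly one node in every part.

\begin{lemma}\label{lem:select}
The graph $H_{x,y}$ has a selection if and only if $x$ and $y$ intersect.
\end{lemma}
\begin{proof}
Take one node from each row: $a_1^i,a_2^j,b_1^{i'},b_2^{j'}$. No edge joins two different links. Hence these four nodes extend to a selection if and only if they are independent and every link has an end adjacent to none of them. The first condition says that $x[i,j]=y[i',j']=1$. By Claim~\ref{clm:share}, the second says that $i=i'$ and $j=j'$.
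\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Obtain $G_{x,y}$ from $H_{x,y}$ by making each row a clique. Every part is now a clique, so the independent sets of size at least $2m+4$ are exactly the selections. By Lemma~\ref{lem:select}, a vertex cover of size $n-2m-4$ exists if and only if $x$ and $y$ intersect.

The graph is connected and has constant diameter: every link has an end adjacent to a row, the nodes $a_t^1$ and $b_t^2$ share a link for $t=1,2$, and $(a_1^1,a_2^1)$ is an edge. An algorithm for any of the stated problems decides the family; if it outputs a set, the players add up its sizes on the two sides. We have $n=4k+4m$, $K=\Theta(n^2)$ and $|C|=2m=O(\log n)$, so Lemma~\ref{lem:sim} gives the bound.
\end{proof}

\subsection{Graph Coloring}\label{sec:col}

\begin{again}{thm:col}\ThmCol\end{again}

Let $k$ be odd. Let $W_1$ consist of the rows of the first bridge and the ports of the second, and let $W_2$ consist of the other nodes of $H_{x,y}$. Each part lies within $W_1$ or within $W_2$, and each edge other than a link joins $W_1$ to $W_2$.

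\medskip\noindent\textbf{The graph:}
Obtain $G_{x,y}$ from $H_{x,y}$ by two additions, neither of which depends on the inputs.
\begin{enumerate}
\item Add a path $(p_1,p_2,q_1,q_2)$ and a node $p_0$ adjacent to its four nodes. Alice owns $p_0,p_1,p_2$ and Bob owns $q_1,q_2$. For $s=1,2$, join Alice's nodes of $W_s$ to $p_{3-s}$, and Bob's nodes of $W_s$ to $q_{3-s}$.
\item For each row, give its owner a new cycle of length $k$, joined to the row by a perfect matching.
\end{enumerate}

\begin{lemma}\label{lem:col}
The graph $G_{x,y}$ is $3$-colorable if and only if $H_{x,y}$ has a selection.
\end{lemma}
\begin{proof}
Given a $3$-coloring, name the colors so that the triangle $p_0,p_1,p_2$ is colored $0,1,2$. This forces color $1$ on $q_1$ and then color $2$ on $q_2$, so each node of $W_s$ has color $0$ or $s$. Every link therefore has an end of color $0$. Every row also has a node of color $0$, since a row colored entirely by $s$ would leave only two colors for its odd cycle. One node of color $0$ from each part forms a selection.

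Given a selection, color it and $p_0$ by $0$. For $s=1,2$, color $p_s$, $q_s$ and the rest of $W_s$ by $s$. This is proper so far, because the selection is independent and contains one end of each link. In the cycle of a row contained in $W_s$, give color $s$ to the partner of the selected node. The rest of the cycle is a path whose outside neighbors all have color $s$, and we color it alternately with the other two colors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
By Lemmas~\ref{lem:select} and~\ref{lem:col}, $G_{x,y}$ is $3$-colorable if and only if $x$ and $y$ intersect. Every node is within distance $3$ of $p_0$. Also $n=8k+4m+5$, $K=\Theta(n^2)$ and $|C|=2m+3$, so Lemma~\ref{lem:sim} gives the bound for $c=3$. An algorithm that outputs an optimal coloring also decides the family, because the players can check with $O(|C|)$ bits whether its output is a $3$-coloring.

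For $c>3$ we add, as in~\cite{ACKP}, two cliques of $c-3$ nodes. Alice's clique is joined to all her nodes. Bob's is joined to all his nodes and to $p_0,p_1,p_2$. In a $c$-coloring, each clique uses all the colors that are absent from this triangle. Hence the new graph is $c$-colorable exactly when the old one is $3$-colorable. The cut grows by only $3(c-3)$ edges.
\end{proof}

\section{Near-Linear Lower Bounds for Sparse Graphs}\label{sec:sparse}

\subsection{Exact and Approximate Diameter}

\begin{again}{thm:diam}\ThmDiam\end{again}
\begin{again}{thm:apx}\ThmApx\end{again}

Half of the $r$-subsets of $[m]$ contain the element $1$, so we may choose all the $S_i$ among them. Any two of the $S_i$ then meet. So do any two of their complements, which are $r$-subsets of a set of size $2r-1$.

\medskip\noindent\textbf{The fixed graph:}
Fix $\ell\ge1$, and start from the rows and links of one bridge, without its other edges. From each row node grow $m$ paths of $\ell-1$ edges, its \emph{legs}, indexed by $[m]$. To \emph{attach} leg $h$ is to join its tip to the end of link $h$ on the same side, making it a path of length $\ell$. Attach the legs $h\in S_i$ of $a^i$ and the legs $h\notin S_i$ of $b^i$. For $\ell=1$ each tip is the row node itself, and this graph is the bridge.

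\medskip\noindent\textbf{The edges that depend on $x$ and $y$:}
Index the strings by $[k]$. Attach all remaining legs of $a^i$ when $x[i]=0$, and all remaining legs of $b^i$ when $y[i]=0$. We fix $x[1]=y[1]=0$, so $K=k-1$. Call the result $G_{x,y}$. By Claim~\ref{clm:share} and the choice of the sets,
\begin{itemize}
\item[$(*)$] two row nodes have attached legs with a common index, except precisely when they are $a^i$ and $b^i$ with $x[i]=y[i]=1$.
\end{itemize}

\begin{lemma}\label{lem:diam}
The diameter of $G_{x,y}$ is at most $4\ell$ if $x$ and $y$ are disjoint, and at least $6\ell-1$ if they intersect.
\end{lemma}
\begin{proof}
Suppose the strings are disjoint. By $(*)$, any two row nodes are within distance $2\ell+1$. Each port is within $\ell$ of $a^1$ or $b^1$, and each other node is within $\ell-1$ of a row node. So two nodes that are not both ports are within $\ell+(2\ell+1)+(\ell-1)=4\ell$. Two ports are within $2\ell+1$, through $a^1$ or $b^1$ and at most one link.

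Suppose $x[i]=y[i]=1$, and take a shortest path from $a^i$ to $b^i$. Between consecutive row nodes it follows an attached leg, at most one link, and another attached leg with the same index. By $(*)$ it must visit a third row node, so it contains at least four attached legs. It also crosses the cut, so its length is at least $4\ell+1$. Each of $a^i$ and $b^i$ has an unattached leg, and the tips of these two legs are at distance at least $4\ell+1+2(\ell-1)=6\ell-1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:diam} and~\ref{thm:apx}]
For all inputs, $(*)$ puts every node within distance $3\ell+1$ of $a^1$, and $|C|=m$. By Lemmas~\ref{lem:sim} and~\ref{lem:diam}, distinguishing $D\le4\ell$ from $D\ge6\ell-1$ takes $\Omega(k/\log^2 n)$ rounds for every constant $\ell$.

For Theorem~\ref{thm:diam} take $\ell=1$. The two cases are $D\le4$ and $D\ge5$, and the graph has $n=2k+2m$ nodes and $\Theta(n\log n)$ edges.

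For Theorem~\ref{thm:apx} take a constant $\ell\ge2$ with $4\varepsilon\ell>\beta+1$. Then $(3/2-\varepsilon)4\ell+\beta<6\ell-1$, so the estimate separates the two cases. Now $n=\Theta(k\log k)$, so $k=\Theta(n/\log n)$. This graph has only $O(n)$ edges. Doubling the number of nodes with copies of $a^1$, as in the remark of Section~\ref{sec:prelim}, gives the stated density.
\end{proof}

\subsection{Radius}

\begin{again}{thm:rad}\ThmRad\end{again}

\noindent\textbf{The fixed graph:}
Take one bridge and $m$ new links $(\bar u^h,\bar v^h)$, $h\in[m]$, with $\bar u^h$ on Alice's side and $\bar v^h$ on Bob's. Make Alice's $2m$ ports a clique. As in~\cite{ACKP}, give Alice a path $(w^0,w^1,w^2)$ with $w^0$ adjacent to all of $A$.

\medskip\noindent\textbf{The edges that depend on $x$ and $y$:}
Index the strings by $[k]\times[m]$. Add $(a^i,\bar u^h)$ when $x[i,h]=1$, and add $(b^i,\bar v^h)$ when $y[i,h]=1$. Call the result $G_{x,y}$.

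\begin{lemma}\label{lem:rad}
The radius of $G_{x,y}$ is at most $3$ if and only if $x$ and $y$ intersect.
\end{lemma}
\begin{proof}
The distance from $a^i$ to $b^j$ is at least $3$, with equality exactly when they share an old or a new link. In particular, $w^0,w^1,w^2$ are at distance at least $4$ from $B$. All other nodes outside $A$ are at distance at least $4$ from $w^2$. So only a node of $A$ can have eccentricity at most $3$.

The node $a^i$ is within distance $3$ of every node outside $B$, through $w^0$ or through the clique. By Claim~\ref{clm:share}, it is also within distance $3$ of every $b^j$ with $j\ne i$, and it shares no old link with $b^i$. Its eccentricity is therefore at most $3$ exactly when it shares a new link with $b^i$, that is, when $x[i,h]=y[i,h]=1$ for some $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The graph has $n=2k+4m+3$ nodes and $\Theta(n\log n)$ edges, and every node is within distance $4$ of $a^1$. Since $K=km$ and $|C|=2m$, Lemmas~\ref{lem:sim} and~\ref{lem:rad} give a bound of $\Omega(k/\log n)=\Omega(n/\log n)$ rounds.
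\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:vc} uses only that no label contains another. It therefore works for the least $m$ with $\binom{m}{\lfloor m/2\rfloor}\ge k$. The cut then has $2\log n+\log\log n+O(1)$ edges, compared with about $4\log n$ in~\cite{ACKP}.

Almost nothing more can be removed from this cut. In any family of lower bound graphs, Alice can send, for each $F\subseteq C$, the least number of her nodes that cover both $F$ and the edges within $V_A$. Bob adds his own optimum for $C\setminus F$ and minimizes over $F$. This finds the size of a minimum vertex cover with $O(2^{|C|}\log n)$ bits. Hence a reduction to vertex cover with $K=\Omega(n^2)$ needs $|C|\ge2\log n-\log\log n-O(1)$.

Alice can also send her whole side with $O(n^2)$ bits. Using the first protocol when $|C|\le\log n$ and the second otherwise shows that Lemma~\ref{lem:sim} cannot give a bound of higher order than $n^2/\log^2 n$ for vertex cover. A stronger lower bound, if one is true, needs a different method.

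{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ACK} A.~Abboud, K.~Censor-Hillel and S.~Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. In \emph{DISC}, 2016. arXiv:1605.05109.

\bibitem{ACKP} A.~Abboud, K.~Censor-Hillel, S.~Khoury and A.~Paz. Smaller cuts, higher lower bounds. \emph{ACM Transactions on Algorithms}, 2021. arXiv:1901.01630. Comparisons refer to the January 2019 version.

\bibitem{Ancona} B.~Ancona, K.~Censor-Hillel, M.~Dalirrooyfard, Y.~Efron and V.~Vassilevska Williams. Distributed distance approximation. arXiv:2011.05066, 2020.

\bibitem{Bachrach} N.~Bachrach, K.~Censor-Hillel, M.~Dory, Y.~Efron, D.~Leitersdorf and A.~Paz. Hardness of distributed optimization. In \emph{PODC}, 2019. arXiv:1905.10284.

\bibitem{BK} K.~Bringmann and S.~Krinninger. A note on hardness of diameter approximation. \emph{Information Processing Letters}, 2018. arXiv:1705.02127.

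\bibitem{dCGP} D.~de Caen, D.~A.~Gregory and N.~J.~Pullman. The Boolean rank of zero-one matrices. In \emph{Third Caribbean Conference on Combinatorics and Computing}, 1981.

\bibitem{CH26} K.~Censor-Hillel. A near-linear $(1+\epsilon)$-approximation for MVC in Congest. arXiv:2612.31242, 2026.

\bibitem{CKP} K.~Censor-Hillel, S.~Khoury and A.~Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. In \emph{DISC}, 2017. arXiv:1705.05646.

\bibitem{DPPPR} F.~Dufoulon, S.~Pai, G.~Pandurangan, S.~V.~Pemmaraju and P.~Robinson. The message complexity of distributed graph optimization. arXiv:2311.14811, 2023.

\bibitem{EGK} Y.~Efron, O.~Grossman and S.~Khoury. Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST. In \emph{PODC}, 2020. arXiv:2003.07427.

\bibitem{ERT} P.~Erd\H{o}s, A.~L.~Rubin and H.~Taylor. Choosability in graphs. \emph{Congressus Numerantium}, 26:125--157, 1980.

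\bibitem{FGO} O.~Fischer, T.~Gonen and R.~Oshman. Superlinear lower bounds for distributed subgraph detection. arXiv:1711.06920, 2017.

\bibitem{FHW} S.~Frischknecht, S.~Holzer and R.~Wattenhofer. Networks cannot compute their diameter in sublinear time. In \emph{SODA}, 2012.

\bibitem{GS} M.~G\"o\"os and J.~Suomela. Locally checkable proofs in distributed computing. \emph{Theory of Computing}, 12, 2016.

\bibitem{Hua} Q.-S.~Hua, H.~Fan, L.~Qian, M.~Ai, Y.~Li, X.~Shi and H.~Jin. Brief announcement: A tight distributed algorithm for all pairs shortest paths and applications. In \emph{SPAA}, 2016.

\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4):545--557, 1992.

\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

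\bibitem{Peleg} D.~Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem{Razborov} A.~A.~Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2):385--390, 1992.

\bibitem{RV} L.~Roditty and V.~Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In \emph{STOC}, 2013.

\bibitem{Sperner} E.~Sperner. Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift}, 27:544--548, 1928.

\end{thebibliography}}

\end{document}
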